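\documentclass[journal,11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Minimax sparse recovery under a $q$-ratio constrained minimal singular value condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Yu bounded the $\ell_q$ error of the Dantzig selector and the Lasso, for a $k$-sparse signal in $\R^N$ and Gaussian noise of level $\sigma$, by a multiple of $\sigma k^{1-1/q}\sqrt{\log N}/\rho^2$. Here $\rho$ is the $q$-ratio constrained minimal singular value (CMSV) of the measurement matrix at a level proportional to $k$. We prove that for $2<q<\infty$ the same hypothesis allows an error of order $\sigma k^{1/q}\log N/\rho$, for every matrix and with stability for compressible signals. The powers of $k$ and $\rho$ are optimal, and the Dantzig selector, the Lasso and best subset selection all miss this rate by a power of $k$. If the CMSV is taken at level $k\log N$, we obtain the exact worst-case minimax rate $\sigma k^{1/q}\sqrt{\log N}/\rho$. At a level proportional to $k$, we show that an additional power of the logarithm is unavoidable. The estimator minimizes the $\ell_1$ norm under convex constraints built from dual certificates by Maurey's empirical method. It is not a polynomial time algorithm.
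\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressive} sensing \cite{crt,d,fr} is concerned with estimating a sparse or compressible vector $x\in\R^N$ from the observation
\begin{align}
y=Ax+\zeta+w, \label{model}
\end{align}
where $A\in\R^{m\times N}$ is known, $\zeta$ is an arbitrary perturbation with $\norm{\zeta}_2\le\varepsilon$, and $w$ is random noise of level $\sigma$. Building on the work of Tang and Nehorai for $q=2$ and $q=\infty$ \cite{tn1,tn3}, Zhou and Yu \cite{zy} measured the quality of $A$ by its $q$-ratio constrained minimal singular value (CMSV) $\rho=\rho_{q,s}(A)$. Their main results, Theorems 1 and 2 of \cite{zy}, take $s$ proportional to the sparsity $k$. They give an $\ell_q$ error of $2\varepsilon/\rho$ for the Basis Pursuit (BP) when $w=0$. For the Dantzig selector (DS) and the Lasso, with unit columns and Gaussian noise, they give
\begin{align}
\norm{\hat x-x}_q\lesssim\frac{\sigma k^{1-1/q}\sqrt{\log N}}{\rho^2},\qquad
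\norm{\hat x-x}_1\lesssim\frac{\sigma k^{2-2/q}\sqrt{\log N}}{\rho^2}. \label{old}
\end{align}
A geometric proof for the BP appeared in \cite{zy2}, and nonconvex decoders were treated in \cite{zy3}. The number of random measurements that suffices for such conditions was studied in \cite{dlr,zy}.

If $A$ is the identity and $q\ge2$, the optimal $\ell_q$ error grows like $k^{1/q}$, whereas (\ref{old}) grows like $k^{1-1/q}$. What the CMSV really guarantees is known at the two ends of the range. For $q=\infty$, Juditsky and Nemirovski \cite{jn1} replace $A^T$ in the DS by an optimized contrast matrix, and their bounds give $\sigma\sqrt{\log N}/\rho$. Best subset selection has prediction error $O(\sigma\sqrt{k\log N})$ \cite{rwy}, and hence $\ell_q$ error $O(\sigma\sqrt{k\log N}/\rho)$, which is the right order for $q=2$.

For $2<q<\infty$ we are not aware of any bound in terms of the CMSV that is better than this last one. The results of \cite{jn1} for finite $q$ assume that a suitable contrast matrix is given, and the polyhedral estimates of \cite{jn2,jn3} come with risk bounds obtained by computation. Bounds of order $k^{1/q}$ for the DS and the Lasso \cite{yz} rest on cone invertibility factors, which may be much smaller than the CMSV. Sup-norm recovery in oblivious and adaptive models is studied in \cite{cltz}. In this paper we show that the CMSV alone gives the exponent $1/q$ in the whole range. Table~\ref{table} summarizes the comparison.

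\begin{table}[h]
\caption{Order of the error for $k$-sparse signals, $2<q<\infty$ and $\rho=\rho_{q,s}(A)$.}
\label{table}
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Estimator & level $s$ & $\ell_q$ error & $\ell_1$ error\\
\hline
DS, Lasso \cite{zy} & $k$ & $\sigma k^{1-1/q}\sqrt{\log N}/\rho^2$ & $\sigma k^{2-2/q}\sqrt{\log N}/\rho^2$\\
Best subset, via \cite{rwy} & $k$ & $\sigma k^{1/2}\sqrt{\log N}/\rho$ & $\sigma k^{3/2-1/q}\sqrt{\log N}/\rho$\\
This paper & $k$ & $\sigma k^{1/q}\log N/\rho$ & $\sigma k\log N/\rho$\\
This paper & $k\log N$ & $\sigma k^{1/q}\sqrt{\log N}/\rho$ & $\sigma k\sqrt{\log N}/\rho$\\
Worst-case lower bound & any & $\sigma k^{1/q}\sqrt{\log N}/\rho$ & $\sigma k\sqrt{\log N}/\rho$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Contributions}

There are three contributions. First, we prove that a positive CMSV can always be certified by a small family of test vectors. The logarithm of its size is $O(k^{2/q}\log^2N)$, compared with $O(k\log N)$ for a net of the sparse vectors. Second, we use this family as a contrast matrix and obtain the bounds in Table~\ref{table}, for sparse and for compressible signals. The same estimator retains the BP bound of \cite{zy} for the perturbation $\zeta$, and it can be chosen independently of $q\ge2$, $k$ and $s$. Third, we prove lower bounds. They match the upper bounds up to constants when $s\gtrsim k\log N$, and also when $s\asymp k\le\log N$. For the $\ell_1$ error we work under a hypothesis weaker than the CMSV condition, and under it we find the exact rate at $s\asymp k$ for all $k$ up to a power of $N$.

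\subsection{Organization and Notations}

Section II recalls the $q$-ratio CMSV and states the result on contrast matrices. Section III gives the recovery bounds, Section IV gives the lower bounds, and Section V concludes. All proofs are in the Appendix.

We assume $N\ge2$ and $1<q<\infty$, and we write $p=q/(q-1)$. The sparsity $k$ belongs to $[N]=\{1,\dots,N\}$. For $S\subset[N]$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\one_S$ is the indicator of $S$. The canonical basis is $e_1,\dots,e_N$, and $\sigma_k(x)_1=\min_{|S|\le k}\norm{x_{S^c}}_1$. A random vector $w$ is $\sigma$-subgaussian if $\E\exp\langle u,w\rangle\le\exp(\sigma^2\norm{u}_2^2/2)$ for all $u$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$.

\section{$q$-ratio CMSV and Contrast Matrices}

We begin with the quality measure of \cite{zy} and a relaxation of it.

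\begin{definition}[\cite{zy}]
For $s\ge1$, the $q$-ratio CMSV of $A$ is
\begin{align*}
\rho_{q,s}(A)=\min\Big\{\frac{\norm{Az}_2}{\norm{z}_q}:\ z\ne0,\ \norm{z}_1\le s^{1/p}\norm{z}_q\Big\}.
\end{align*}
\end{definition}

\begin{definition}
Let $\norm{z}_{q,k}=\max\{\norm{z}_\infty,\ k^{-1/p}\max_{|S|\le k}\norm{z_S}_1\}$. The two-scale CMSV of $A$ is
\begin{align*}
\tilde\rho_{q,s,k}(A)=\min\Big\{\frac{\norm{Az}_2}{\norm{z}_{q,k}}:\ z\ne0,\ \norm{z}_1\le s^{1/p}\norm{z}_{q,k}\Big\}.
\end{align*}
\end{definition}

\noindent
\emph{Remarks.} H\"older's inequality gives $\norm{z}_{q,k}\le\norm{z}_q$, and so $\tilde\rho_{q,s,k}(A)\ge\rho_{q,s}(A)$. A lower bound on the two-scale CMSV is therefore the weaker hypothesis. It involves only single coordinates and groups of $k$ coordinates.

Our bounds are expressed through
\begin{align}
\Lambda=\min\{\sqrt k,\ k^{1/q}\Gamma\},\qquad
\Gamma=\max\big\{1,\ (k/s)^{1/p}\sqrt{2\log(4N)}\big\}. \label{Lambda}
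\end{align}
If $s\ge k$, then $\Gamma\lesssim\sqrt{\log N}$. If $q\ge2$ and $s\ge k\log N$, then $\Gamma\lesssim1$.

By definition, $\norm{z}_q\le\max\{\norm{Az}_2/\rho_{q,s}(A),\ s^{-1/p}\norm{z}_1\}$ for all $z$. The next proposition is the key result of the paper. It says that, at an arbitrarily small cost, the Euclidean norm of $Az$ in this inequality can be replaced by a seminorm that is much smaller on random noise.

\begin{proposition}\label{prop:contrast}
Let $s\ge k$, $0<\delta\le1$ and $R=3(2/\delta)^p\Lambda$. Let $(\norm{\cdot},\rho)$ be either $(\norm{\cdot}_q,\rho_{q,s}(A))$ or $(\norm{\cdot}_{q,k},\tilde\rho_{q,s,k}(A))$, and suppose that $\rho>0$. There is a matrix $W$, consisting of $N$ columns of Euclidean norm at most $1$ and at most $(3N)^{R^2}$ columns of Euclidean norm $1/R$, with the following properties.\\
1) If $Az=f+v$ and $\mathcal N=\norm{f}_2+R\norm{W^Tv}_\infty$, then
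\begin{align}
\norm{z}\le\max\Big\{\frac{\mathcal N}{\rho},\ \frac{\norm{z}_1}{s^{1/p}}\Big\}
+\delta\Big(\frac{\mathcal N}{\rho}+\frac{\norm{z}_1}{k^{1/p}}\Big). \label{key}
\end{align}
2) If $w$ is $\sigma$-subgaussian, $0<\beta<1$ and $\lambda\ge\sqrt{2\log(8N/\beta)}$, then $\norm{W^Tw}_\infty\le\lambda\sigma$ with probability at least $1-\beta$.
\end{proposition}

\noindent
\emph{Remarks.} The first $N$ columns are the coordinatewise contrasts of \cite{jn1}. The duality behind them is classical in the estimation of linear functionals \cite{don}. Combining them linearly produces a test for any functional $\langle c,\cdot\rangle$, but its bias may be too large by a factor $k^{1/q}$. Choosing a separate test for every $c$ removes this bias, but makes the noise term of order $\sqrt{k\log N}$. We group together those $c$ whose linear tests have nearly the same bias, and use one new test for each group. Maurey's empirical method \cite{pisier,carl} shows that few groups are needed.

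\section{Recovery results}

Given a contrast matrix $W$, we consider the following convex program, which we call contrast Basis Pursuit (CBP). It is a variant of the regular recovery of \cite{jn1}.
\begin{align*}
\text{CBP:}\qquad\min_{z\in\R^N,\ f\in\R^m}\ \norm{z}_1\quad\text{s.t.}\quad
\norm{f}_2\le\varepsilon,\quad\norm{W^T(y-Az-f)}_\infty\le\lambda\sigma.
\end{align*}
For $W=A$ and $\varepsilon=0$ this is the DS. We call $z$ feasible if the constraints hold for some $f$.

In the next two theorems, $W$ and $R$ are those of Proposition~\ref{prop:contrast}, and
\begin{align*}
\eta=\varepsilon+R\lambda\sigma=\varepsilon+3(2/\delta)^p\Lambda\lambda\sigma.
\end{align*}
No normalization of $A$ is assumed. We start with exactly sparse signals.

\begin{theorem}\label{thm:sparse}
Suppose that $x$ is $k$-sparse, $\rho_{q,s}(A)>0$ and $\norm{W^Tw}_\infty\le\lambda\sigma$. Consider either of the following cases.\\
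1) $s>2^pk$, $\gamma=2(k/s)^{1/p}$, and $\hat x$ solves the CBP.\\
2) $s>2k$, $\gamma=(2k/s)^{1/p}$, and $\hat x$ is any $k$-sparse feasible point of the CBP.\\
If $0<\delta\le(1-\gamma)/4$, then
\begin{align}
\norm{\hat x-x}_q\le\frac{1+\delta}{1-2\delta}\cdot\frac{2\eta}{\rho_{q,s}(A)},\qquad
\norm{\hat x-x}_1\le\frac{1+\delta}{1-2\delta}\cdot\frac{4k^{1-1/q}\eta}{\rho_{q,s}(A)}.
\end{align}
\end{theorem}

\noindent
\emph{Remarks.} Taking $\varepsilon=0$ and $\lambda\asymp\sqrt{\log N}$ gives the entries of Table~\ref{table}. For example, when $q=4$ the factor $k^{3/4}/\rho^2$ in (\ref{old}) becomes $k^{1/4}\sqrt{\log N}/\rho$. Case 1) covers the levels used for the Lasso in Theorem 1 of \cite{zy}. Case 2) also covers the level $s=2^pk$ used there for the BP and the DS.

For unit columns the new bound is never of larger order than (\ref{old}). Indeed, $\Lambda\le\sqrt k$. Testing the CMSV on $e_1$ and on a random $k$-sparse sign vector gives $\rho\le\min\{1,k^{1/2-1/q}\}$, and hence $\sqrt k/\rho\le k^{1-1/q}/\rho^2$. For $q\le2$ we have $\Lambda=\sqrt k$, and the rate is the classical one.

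We now turn to arbitrary signals.

\begin{theorem}\label{thm:stable}
Let $s>2^pk$, $\gamma=2(k/s)^{1/p}$ and $0<\delta\le(1-\gamma)/4$. Suppose that $\rho_{q,s}(A)>0$ and $\norm{W^Tw}_\infty\le\lambda\sigma$. For every $x\in\R^N$, every solution $\hat x$ of the CBP satisfies
\begin{align}
\norm{\hat x-x}_q&\le\frac{1+\delta}{1-2\delta}\cdot\frac{2\eta}{\rho_{q,s}(A)}
+\frac{\gamma+2\delta}{1-\gamma-2\delta}\,k^{1/q-1}\sigma_k(x)_1, \label{lq}\\
\norm{\hat x-x}_1&\le\frac{1+\delta}{1-2\delta}\cdot\frac{4k^{1-1/q}\eta}{\rho_{q,s}(A)}
+\frac{2}{1-\gamma-2\delta}\,\sigma_k(x)_1. \label{l1}
\end{align}
The statement remains true, with the corresponding $W$, if $\rho_{q,s}(A)$ and $\norm{\cdot}_q$ are replaced by $\tilde\rho_{q,s,k}(A)$ and $\norm{\cdot}_{q,k}$.
\end{theorem}

\noindent
\emph{Remarks.} Theorem 2 of \cite{zy} uses $s\ge4^pk$, while any $s>2^pk$ is allowed here. At $s=4^pk$, the coefficients of $\varepsilon$ and $\sigma_k(x)_1$ tend to those proved for the BP in \cite{zy} as $\delta\to0$. For $s\ge4^pk$ and $\delta=1/8$, we get
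\begin{align}
\norm{\hat x-x}_q\le\frac{3\eta}{\rho_{q,s}(A)}+3k^{1/q-1}\sigma_k(x)_1,\qquad
\norm{\hat x-x}_1\le\frac{6k^{1-1/q}\eta}{\rho_{q,s}(A)}+8\sigma_k(x)_1. \label{concrete}
\end{align}

The estimators in \cite{zy} do not depend on $q$, $k$ or $s$. The same can be arranged here.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that every $A$ has a contrast matrix $W$, depending only on $A$, with the following property. Let $w$ be $\sigma$-subgaussian, $0<\beta<1$ and $\lambda=C\sqrt{\log(N/\beta)}$. With probability at least $1-\beta$, the CBP satisfies
\begin{align*}
\norm{\hat x-x}_q+k^{1/q-1}\norm{\hat x-x}_1\le C\,\frac{\varepsilon+\Lambda\lambda\sigma}{\rho_{q,s}(A)}+Ck^{1/q-1}\sigma_k(x)_1
\end{align*}
simultaneously for all $x$, all $2\le q<\infty$, and all $k$ and $s$ with $4^pk\le s\le N$ and $\rho_{q,s}(A)>0$.
\end{corollary}

\section{Lower bounds}

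In this section $2\le q<\infty$, $\zeta=0$ and $w\sim N(0,\sigma^2I_m)$. We first show that the improvement requires a change of estimator. Recall that the DS minimizes $\norm{z}_1$ subject to $\norm{A^T(y-Az)}_\infty\le\lambda\sigma$, that the Lasso minimizes $\frac12\norm{y-Az}_2^2+\lambda\sigma\norm{z}_1$, and that best subset selection minimizes $\norm{y-Az}_2$ over $k$-sparse $z$.

\begin{proposition}\label{prop:classical}
Fix $q$, $k$ and $0<\rho\le1$. For all sufficiently large $N$, there is $A\in\R^{N\times N}$ with columns of norm at most $1$ and with $\rho/\sqrt2\le\rho_{q,s}(A)\le\rho$ for all $s\ge k$, such that the following hold.\\
1) For every $\lambda\ge0$ there is a $k$-sparse $x$ for which, with probability at least $1/3$, both the DS and the Lasso have $\norm{\hat x-x}_q\ge\sigma k^{1-1/q}\sqrt{\log N}/\rho^2$.\\
2) There is a $k$-sparse $x$ for which, with probability at least $1/3$, best subset selection has $\norm{\hat x-x}_q\ge\sigma\sqrt{k\log N}/(4\rho)$.
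\end{proposition}

\noindent
\emph{Remarks.} Thus the $\ell_q$ bounds in the first two rows of Table~\ref{table} are sharp for those estimators. Part 1) is an instance of the large signal bias studied in \cite{bellec}.

Next we consider all estimators. For $r\in\{1,q\}$, let $\mathcal R_r(A,k)$ be the infimum of the numbers $t\ge0$ for which some estimator satisfies
\begin{align*}
P\big\{\norm{\hat x-x}_r\le t+8k^{1/r-1}\sigma_k(x)_1\big\}\ge2/3\qquad\text{for every }x\in\R^N.
\end{align*}
The suprema below are over matrices with $N$ columns and any number of rows, without normalization.

\begin{theorem}\label{thm:lower}
Let $N$ exceed a sufficiently large absolute constant, and let $k\le N^{1/20}$, $\rho>0$ and $r\in\{1,q\}$.\\
1) If $s\ge4^pk$, then
\begin{align}
\frac{\sigma k^{1/r}\sqrt{\log N}}{\rho}\ \lesssim\sup_{\rho_{q,s}(A)\ge\rho}\mathcal R_r(A,k)\ \lesssim\ \Gamma\,\frac{\sigma k^{1/r}\sqrt{\log N}}{\rho}. \label{mm1}
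\end{align}
The two sides have the same order when $s\ge4^pk\log N$.\\
2) If $s=4^pk$ and $k\le\log N$, then
\begin{align}
\sup_{\rho_{q,s}(A)\ge\rho}\mathcal R_r(A,k)\asymp\frac{\sigma k^{1/r-1/q}\sqrt{k\log N}}{\rho}. \label{mm2}
\end{align}
3) If $s=4^pk$, then
\begin{align}
\sup_{\tilde\rho_{q,s,k}(A)\ge\rho}\mathcal R_1(A,k)\asymp\frac{\sigma k^{1-1/q}}{\rho}\min\big\{\sqrt{k\log N},\ k^{1/q}\log N\big\}. \label{mm3}
\end{align}
In each case the CBP attains the upper bound.
\end{theorem}

\noindent
\emph{Remarks.} The lower bound in (\ref{mm1}) is standard \cite{rwy,yz}. Its proof gives $\mathcal R_r(A,k)\gtrsim\sigma k^{1/r}\sqrt{\log N}$ for every matrix with unit columns. Hence the CBP is minimax up to the factor $\Gamma$ for each such matrix whose CMSV is bounded away from zero.

Taking $k=\lfloor\log N\rfloor$ in (\ref{mm2}) shows that, at $s=4^pk$, no estimator obeys an $\ell_q$ bound of order $\sigma k^{1/q}(\log N)^b/\rho$ with $b<1-1/q$. So for $q>2$ the rate of the identity matrix, $b=1/2$, is unattainable for compressible signals. Theorem~\ref{thm:stable} gives $b=1$. By (\ref{mm3}), the factor $\Lambda$ has exactly the right order in the $\ell_1$ bound under the two-scale hypothesis.

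\section{Conclusion}

For $2<q<\infty$, the worst-case $\ell_q$ error under a $q$-ratio CMSV condition and Gaussian noise is $\sigma k^{1/q}/\rho$ up to logarithms, and the worst-case $\ell_1$ error is $\sigma k/\rho$ up to logarithms. Both are attained by $\ell_1$ minimization with a contrast matrix adapted to $A$.

Two questions remain open. When $s\asymp k$ and $k$ is much larger than $\log N$, our upper and lower bounds under the $q$-ratio CMSV differ by a factor of up to $\sqrt{\log N}$. Also, our contrast matrix may have $\exp(O(k^{2/q}\log^2N))$ columns, and we do not give a polynomial time method with the same accuracy.

\appendix[Proofs]

\noindent
\emph{Proof of Proposition \ref{prop:contrast}.} Put $\mu=s^{-1/p}$, and let $\norm{\cdot}_*$ be the norm dual to $\norm{\cdot}$. Both choices of norm satisfy $\norm{z}_\infty\le\norm{z}\le\norm{z}_q$ and $\norm{z_S}\le\norm{z}$. Hence
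\begin{align*}
\norm{e_i}_*\le1,\qquad\norm{c}_p\le\norm{c}_*,\qquad\norm{c_S}_*\le\norm{c}_*.
\end{align*}

\emph{Step 1: Dual certificates.} Every $z$ satisfies $\norm{z}\le\max\{\norm{Az}_2/\rho,\ \mu\norm{z}_1\}$. Indeed, if $\norm{z}>\mu\norm{z}_1$, then $z$ is admissible in the definition of $\rho$. The right hand side is the support function of the compact convex set
\begin{align*}
\{\rho^{-1}A^Tu+\mu b:\ \norm{u}_2+\norm{b}_\infty\le1\},
\end{align*}
so this set contains the dual unit ball. For each $c$ with $\norm{c}_*\le1$, fix a representation
\begin{align}
c=\rho^{-1}A^Tu(c)+\mu b(c),\qquad\norm{u(c)}_2+\norm{b(c)}_\infty\le1. \label{cert}
\end{align}
Let $H$ and $B$ be the matrices with columns $u(e_i)$ and $b(e_i)$. The columns of $H$ have norm at most $1$, the entries of $B$ lie in $[-1,1]$, and
\begin{align}
I=\rho^{-1}A^TH+\mu B. \label{linear}
\end{align}

\emph{Step 2: Truncation.} Let $\tau=\frac\delta2k^{-1/p}$. Let $\mathcal C$ be the set of $c$ with $\norm{c}_*\le1$ whose nonzero entries all exceed $\tau$ in modulus. Since $\norm{c}_p\le1$, each $c\in\mathcal C$ satisfies
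\begin{align}
|\mathrm{supp}(c)|\le\tau^{-p}=(2/\delta)^pk,\qquad
\norm{c}_1\le K:=\tau^{1-p}=(2/\delta)^{p-1}k^{1/q}. \label{size}
\end{align}
Given $z$, take a norming functional of $z$ and delete its entries of modulus at most $\tau$. This gives $c\in\mathcal C$ with
\begin{align}
\norm{z}\le\langle c,z\rangle+\tau\norm{z}_1. \label{norming}
\end{align}

\emph{Step 3: The contrast matrix.} Below we choose a subset $\mathcal C_0$ of the dual unit ball with $|\mathcal C_0|\le(3N)^{R^2}$. Let $W$ consist of the columns of $H$ and of the vectors $u(c_0)/(R\norm{u(c_0)}_2)$, for $c_0\in\mathcal C_0$ with $u(c_0)\ne0$. Write $\mathcal M=\max\{\mathcal N/\rho,\ \mu\norm{z}_1\}$. For $c_0\in\mathcal C_0$ we have $\langle u(c_0),f+v\rangle\le\norm{u(c_0)}_2\,\mathcal N$, and so (\ref{cert}) gives
\begin{align}
\langle c_0,z\rangle\le\norm{u(c_0)}_2\,\mathcal N/\rho+\norm{b(c_0)}_\infty\,\mu\norm{z}_1\le\mathcal M. \label{center}
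\end{align}
Property 2) follows from the union bound:
\begin{align*}
P\{\norm{W^Tw}_\infty>\lambda\sigma\}\le2Ne^{-\lambda^2/2}+2\big(3Ne^{-\lambda^2/2}\big)^{R^2}\le\frac\beta4+\frac{3\beta}4.
\end{align*}

\emph{Step 4: The case $\Lambda=k^{1/q}\Gamma$.} Here $R=6K\Gamma/\delta\ge6$. Put $n=\lfloor R^2\rfloor$, so that $\sqrt n\ge4K\Gamma/\delta$.

Fix $c\in\mathcal C$. Let $\xi$ be the random vector equal to $K\,\mathrm{sign}(c_i)e_i$ with probability $|c_i|/K$, and to $0$ with the remaining probability. Then $\E\xi=c$. Let $\tilde c$ be the average of $n$ independent copies of $\xi$. Since $\norm{H\xi}_2\le K$, we have $\E\norm{H(\tilde c-c)}_2^2\le K^2/n$. Each coordinate of $B\xi$ lies in $[-K,K]$. Consider the two inequalities
\begin{align}
\norm{H(\tilde c-c)}_2\le\frac{2K}{\sqrt n},\qquad
\norm{B(\tilde c-c)}_\infty\le K\sqrt{\frac{2\log(4N)}{n}}. \label{maurey}
\end{align}
By Markov's inequality, the first fails with probability at most $1/4$. By Hoeffding's inequality and a union bound over the coordinates, the second fails with probability at most $1/2$. So some realization $\tilde c$ satisfies both. Fix one and call it the label of $c$.

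Every label is an average of $n$ elements of $\{0,\pm Ke_1,\dots,\pm Ke_N\}$. Hence at most $(2N+1)^n\le(3N)^{R^2}$ labels occur. For each label that occurs, put into $\mathcal C_0$ one element of $\mathcal C$ with that label. The labels themselves need not belong to the dual unit ball.

Now take $c$ as in (\ref{norming}). Let $c_0\in\mathcal C_0$ have the same label, and put $d=c-c_0$. By (\ref{size}), (\ref{maurey}) and the definition of $\Gamma$,
\begin{align*}
\norm{d}_1\le2K\le\delta R,\qquad
\norm{Hd}_2\le\frac{4K}{\sqrt n}\le\delta,\qquad
\mu\norm{Bd}_\infty\le\frac{\delta\mu\sqrt{2\log(4N)}}{2\Gamma}\le\tau.
\end{align*}
Applying (\ref{linear}) to $d$, we obtain
\begin{align*}
\langle d,z\rangle=\frac{\langle Hd,f\rangle+\langle d,H^Tv\rangle}{\rho}+\mu\langle Bd,z\rangle
\le\frac{\delta\mathcal N}{\rho}+\tau\norm{z}_1.
\end{align*}
Together with (\ref{norming}) and (\ref{center}), this gives $\norm{z}\le\mathcal M+\delta\mathcal N/\rho+2\tau\norm{z}_1$, which is (\ref{key}).

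\emph{Step 5: The case $\Lambda=\sqrt k$.} Here a standard net suffices. Let $j=\min\{N,\lfloor\tau^{-p}\rfloor\}$. In each coordinate subspace of dimension $j$, take a $\delta/4$-net of the dual unit ball in the norm $\norm{\cdot}_*$, with at most $(1+8/\delta)^j$ points. Let $\mathcal C_0$ be the union of these nets. Since $2j/\delta\le(2/\delta)^{p+1}k\le R^2$,
\begin{align*}
|\mathcal C_0|\le(9N/\delta)^j\le(3N)^{2j/\delta}\le(3N)^{R^2}.
\end{align*}
By (\ref{size}), (\ref{norming}) and (\ref{center}), we have $\norm{z}\le\mathcal M+\frac\delta4\norm{z}+\tau\norm{z}_1$. As $(1-\delta/4)^{-1}\le1+\delta/3\le4/3$, it follows that
\begin{align*}
\norm{z}\le\mathcal M+\frac\delta3\mathcal M+\frac{2\delta}3k^{-1/p}\norm{z}_1.
\end{align*}
Finally, $s\ge k$ gives $\mathcal M\le\mathcal N/\rho+k^{-1/p}\norm{z}_1$, and (\ref{key}) follows. \hfill$\square$

\bigskip
\noindent
\emph{Proof of Theorems \ref{thm:sparse} and \ref{thm:stable}.} Let $(\norm{\cdot},\rho)$ be the pair under consideration. Put $h=\hat x-x$, $X=\norm{h}$ and $D=k^{-1/p}\sigma_k(x)_1$.

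\emph{Step 1: Bound on $\norm{h}_1$.} The pair $(x,\zeta)$ satisfies the constraints of the CBP. So a solution has $\norm{\hat x}_1\le\norm{x}_1$. If $S$ indexes the $k$ largest entries of $x$ in modulus, the triangle inequality gives $\norm{h_{S^c}}_1\le\norm{h_S}_1+2\sigma_k(x)_1$. Both norms satisfy $\norm{h_S}_1\le k^{1/p}X$. Hence
\begin{align}
k^{-1/p}\norm{h}_1\le2(X+D),\qquad s^{-1/p}\norm{h}_1\le\gamma(X+D). \label{cone}
\end{align}
In case 2) of Theorem~\ref{thm:sparse}, $h$ is $2k$-sparse and $D=0$. Then $\norm{h}_1\le(2k)^{1/p}\norm{h}_q$, and (\ref{cone}) holds with the $\gamma$ of that case.

\emph{Step 2: Bound on $X$.} Let $(\hat x,\hat f)$ satisfy the constraints. Then
\begin{align*}
Ah=(\zeta-\hat f)+\big(w-(y-A\hat x-\hat f)\big),
\end{align*}
and this decomposition has $\mathcal N\le2\eta$. With $Y=2\eta/\rho$, inequalities (\ref{key}) and (\ref{cone}) give
\begin{align*}
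X\le\max\{Y,\gamma(X+D)\}+\delta Y+2\delta(X+D).
\end{align*}
Depending on which term attains the maximum,
\begin{align*}
X\le\frac{(1+\delta)Y+2\delta D}{1-2\delta}\qquad\text{or}\qquad
X\le\frac{\delta Y+(\gamma+2\delta)D}{1-\gamma-2\delta}.
\end{align*}
Since $1-\gamma-2\delta\ge2\delta$, in both cases
\begin{align*}
X\le\frac{1+\delta}{1-2\delta}Y+\frac{\gamma+2\delta}{1-\gamma-2\delta}D.
\end{align*}
This is (\ref{lq}), and (\ref{l1}) follows from (\ref{cone}). Theorem~\ref{thm:sparse} is the case $D=0$. \hfill$\square$

\bigskip
\noindent
\emph{Proof of Corollary \ref{cor}.} Let $J=2\lceil10\log N\rceil$ and $\vartheta=e^{1/20}$, so that $N^{1/J}\le\vartheta$. Consider the triples $(q',\mu',k)$ with
\begin{align*}
1/q'\in\{1/J,2/J,\dots,1/2\},\qquad\mu'\in\{1,\vartheta^{-1},\dots,\vartheta^{-J}\},\qquad k\in[N].
\end{align*}
Put $p'=q'/(q'-1)$ and $s'=(\mu')^{-p'}$. Keep the triples with $2k^{1/p'}\mu'\le3/5$ and $\rho_{q',s'}(A)>0$. Let $W$ be the concatenation of their contrast matrices, with $\delta=1/10$.

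There are at most $N(J+1)^2$ triples. So $\norm{W^Tw}_\infty\le\lambda\sigma$ with probability at least $1-\beta$ if $C$ is large enough. On this event, the preceding proof applies to each triple. Indeed, it uses only that $\norm{\hat x}_1\le\norm{x}_1$ and that both points satisfy the constraints of that triple.

Given $(q,s,k)$, let $1/q'$ be the smallest grid value that is at least $1/q$. Then $\norm{z}_q\le\norm{z}_{q'}\le\vartheta\norm{z}_q$ and $k^{1/p'}\le k^{1/p}\le\vartheta k^{1/p'}$. Since $\mu=s^{-1/p}\in[1/N,1/4]$, there is a grid value $\mu'\in[\vartheta\mu,\vartheta^2\mu]$. It satisfies $2k^{1/p'}\mu'\le\vartheta^2/2<3/5$. If $\mu'\norm{z}_1\le\norm{z}_{q'}$, then $\mu\norm{z}_1\le\norm{z}_q$. Therefore $\rho_{q',s'}(A)\ge\rho_{q,s}(A)/\vartheta$, and the triple was kept. Its value of (\ref{Lambda}) is at most $\vartheta^3\Lambda$. Since $p'\le2$, the bounds (\ref{lq}) and (\ref{l1}) for this triple give the claim with absolute constants. \hfill$\square$

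\bigskip
\noindent
\emph{Proof of Proposition \ref{prop:classical}.} Let $S=[k]$, $u=\one_S/\sqrt k$, $\nu=\rho k^{1/q-1/2}\le1$ and
\begin{align*}
A=I-(1-\nu)uu^T.
\end{align*}
This matrix is an invertible contraction. It is block diagonal, with an identity block on $S^c$. If $z=tu+z'$ with $z'\perp u$, then
\begin{align*}
\norm{z}_q\le|t|k^{1/q-1/2}+\norm{z'}_2\le\frac{\nu|t|+\norm{z'}_2}{\rho}\le\frac{\sqrt2\norm{Az}_2}{\rho}.
\end{align*}
So $\rho_{q,s}(A)\ge\rho/\sqrt2$. The choice $z=u$ gives $\rho_{q,s}(A)\le\rho$ for $s\ge k$. In both parts we take $x=t\one_S$ with $t>0$.

1) Both programs split over $S$ and $S^c$. On $S^c$, both apply soft thresholding at level $\lambda\sigma$ to $w$.

Suppose that $\lambda\le\sqrt{\log N}$. The number of $i\in S^c$ with $|w_i|\ge(\sqrt{\log N}+1)\sigma$ is binomial with mean $N^{1/2-o(1)}$. So the error is at least $\sigma N^{1/(3q)}$ with probability tending to one. For large $N$ this exceeds the stated bound.

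Suppose that $\lambda>\sqrt{\log N}$, and put
\begin{align*}
z^*=x+A^{-1}w_S-\lambda\sigma\nu^{-2}\one_S.
\end{align*}
Then $(A^T(y-Az^*))_S=\lambda\sigma\one_S$. Choose $t$ so large that $z^*$ is positive on $S$ with probability at least $5/6$. On this event, the optimality conditions and strict convexity show that the Lasso has $\hat x_S=z^*$.

The same holds for the DS. Indeed, a feasible block has the form $z=z^*+A^{-2}(\lambda\sigma\one_S-v)$, where $v=(A^T(y-Az))_S$ and $\norm{v}_\infty\le\lambda\sigma$. Thus
\begin{align*}
\norm{z}_1\ge\langle\one_S,z\rangle=\norm{z^*}_1+\nu^{-2}\langle\one_S,\lambda\sigma\one_S-v\rangle,
\end{align*}
and the last term is positive unless $z=z^*$.

With probability $1/2$ we have $\langle\one_S,w\rangle\le0$. Both events occur with probability at least $1/3$, and then
\begin{align*}
\norm{\hat x-x}_q\ge k^{-1/p}\langle\one_S,x-z^*\rangle\ge\frac{k^{1/q}\lambda\sigma}{\nu^2}=\frac{k^{1-1/q}\lambda\sigma}{\rho^2}.
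\end{align*}

2) Choose $t$ such that $\norm{Ax}_2^2=\rho^2t^2k^{2/q}=\frac18\sigma^2k\log N$. With probability tending to one, $\norm{w_S}_2^2\le\frac18\sigma^2k\log N$, and at least $k$ indices $i\in S^c$ have $y_i^2\ge\sigma^2\log N$. On this event $\norm{y_S}_2^2\le\frac12\sigma^2k\log N$.

Suppose that $\hat x$ has $j$ nonzero entries in $S$. Compare its residual with that of the vector which keeps the $k$ largest entries of $y_{S^c}$ in modulus. This gives $j\sigma^2\log N\le\norm{y_S}_2^2$, so $j\le k/2$. Hence $\norm{\hat x-x}_q\ge t(k/2)^{1/q}\ge\sigma\sqrt{k\log N}/(4\rho)$. \hfill$\square$

\bigskip
For Theorem~\ref{thm:lower} we need a standard consequence of Fano's inequality, in the distance-based form of \cite{dw}.

\begin{lemma}\label{lem:fano}
Let $M\ge256$, and let $T_{t,i}$, $t\in[n]$, $i\in[M]$, be disjoint subsets of $[N]$ of size $a\ge1$, with union $T$. For $\theta>0$, let
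\begin{align}
z=\theta\sum_{t=1}^n\epsilon_t\one_{T_{t,i_t}}, \label{prior}
\end{align}
where the pairs $(\epsilon_t,i_t)$ are independent and uniform on $\{\pm1\}\times[M]$. Let $x$ be a function of $z$ with $x_T=z$, and suppose that $\E\norm{Ax}_2^2\le\frac18\sigma^2n\log M$. Then for every estimator and every $1\le r<\infty$,
\begin{align*}
P\big\{\norm{\hat x-x}_r<\tfrac\theta2(an/2)^{1/r}\big\}\le3/7.
\end{align*}
\end{lemma}

\noindent
\emph{Proof of Lemma \ref{lem:fano}.} Call the event in the statement a success, and first let $\hat x$ be deterministic. On the block $\bigcup_iT_{t,i}$, the $2M$ possible restrictions of $z$ are at mutual $\ell_r$ distance at least $\theta a^{1/r}$. So at most one of them is at distance less than $\theta a^{1/r}/2$ from the restriction of $\hat x$. A success requires $z$ to take this value on more than $n/2$ blocks. Its probability is therefore at most $\pi=2^n(2M)^{-n/2}=(M/2)^{-n/2}$.

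The mutual information satisfies $I(x;y)\le\E\norm{Ax}_2^2/(2\sigma^2)\le\frac1{16}n\log M$. For a general estimator, the data processing inequality for the indicator of success gives $I(x;y)\ge P\{\text{success}\}\log(1/\pi)-\log2$. Since $\log2\le\frac18\log M$, we conclude that
\begin{align*}
P\{\text{success}\}\le\frac{\frac1{16}n\log M+\log2}{\frac n2\log(M/2)}\le\frac{1/16+1/8}{7/16}=\frac37.
\end{align*}
\hfill$\square$

\bigskip
\noindent
\emph{Proof of Theorem \ref{thm:lower}.} All the upper bounds follow from (\ref{concrete}) and its two-scale version, with $\varepsilon=0$ and $\lambda=\sqrt{2\log(24N)}$. For the lower bounds, let $M=\lfloor N^{1/20}\rfloor$. Then $M\ge256$ and $\log M\asymp\log N$.

Suppose that the columns of $A$ have norm at most $\rho$. Apply Lemma~\ref{lem:fano} with $n=k$, $a=1$, $x=z$ and $\theta=\sigma\sqrt{(\log M)/8}/\rho$. This is allowed because the signs are independent, so $\E\norm{Ax}_2^2\le k\theta^2\rho^2$. We get $\mathcal R_r(A,k)\ge\theta k^{1/r}/4$. Since $\rho_{q,s}(\rho I)=\rho$, this proves (\ref{mm1}).

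For (\ref{mm2}) and (\ref{mm3}), we build a matrix for which many sparse vectors can be masked by a tail of small $\ell_1$ norm. Let $g\in[k]$ be an integer to be chosen, and put
\begin{align*}
\ell=\min\big\{\lfloor k/g\rfloor,\ \lfloor\tfrac14\log_2N\rfloor\big\},\qquad n=g\ell,\qquad a=\lfloor k/n\rfloor.
\end{align*}
Then $n\asymp\min\{k,g\log N\}$ and $k/2\le an\le k$. Fix sets $T_{t,i}$ as in Lemma~\ref{lem:fano}.

\emph{Step 1: A polytope with few vertices.} This step is an explicit substitute for the random sign polytopes of \cite{lprt}. Split $[n]$ into $\ell$ groups of size $g$. A vector that is supported on $T$ and constant on each $T_{t,i}$ is described by its list of values $(z^1,\dots,z^\ell)\in(\R^{gM})^\ell$.

Let $\psi$ be a random vector in $\{\pm1\}^{gM}$ with uniform, $4$-wise independent coordinates, taking at most $(2gM)^4$ values. To construct it, take the field with $2^j$ elements, where $gM\le2^j<2gM$. Evaluate a uniformly random polynomial of degree at most $3$ at $gM$ distinct points, and apply a nontrivial additive character. For any vector $f$ we have $\E\langle f,\psi\rangle^2=\norm{f}_2^2$ and $\E\langle f,\psi\rangle^4\le3\norm{f}_2^4$. H\"older's inequality then gives $\E|\langle f,\psi\rangle|\ge\norm{f}_2/\sqrt3$, as in \cite{berger}.

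Let $\Omega$ consist of the vectors with lists $(\pm\psi,\dots,\pm\psi)$, for all values of $\psi$ and all choices of signs. For any $f^1,\dots,f^\ell$, the support function of the set of these lists is
\begin{align*}
\max_\psi\sum_{j=1}^\ell|\langle f^j,\psi\rangle|\ge\frac1{\sqrt3}\sum_{j=1}^\ell\norm{f^j}_2.
\end{align*}
So their convex hull contains every list with $\max_j\norm{z^j}_2\le1/\sqrt3$. A vector $z$ of the form (\ref{prior}) has $\norm{z^j}_2=\theta\sqrt g$ for all $j$, and therefore
\begin{align}
z\in\theta\sqrt{3g}\ \mathrm{conv}(\Omega). \label{hull}
\end{align}

\emph{Step 2: A subspace.} Choose disjoint sets $V_\omega\subset[N]\setminus T$, $\omega\in\Omega$, each of size $64k$. There is room for them because, for large $N$,
\begin{align*}
anM+64k\,2^\ell(2gM)^4\le N^{1/10}+1024N^{7/10}\le N.
\end{align*}
Put $\kappa=128\sqrt{3g}/k$, and let $F$ be the span of the vectors
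\begin{align*}
x^\omega=\kappa\omega+\frac{\one_{V_\omega}}{64k},\qquad\omega\in\Omega.
\end{align*}
Write $x=\sum_\omega\alpha_\omega x^\omega\in F$ as $x=z+v$, with $z=x_T$. Then $\norm{v}_1=\sum_\omega|\alpha_\omega|$, $\norm{z}_\infty\le\kappa\norm{v}_1$ and $\norm{v}_\infty\le\norm{v}_1/(64k)$.

Let $\norm{\cdot}$ be $\norm{\cdot}_q$ or $\norm{\cdot}_{q,k}$, and let
\begin{align*}
\mathcal K=\{x\in\R^N:\ \norm{x}=1,\ \norm{x}_1\le s^{1/p}=4k^{1/p}\}.
\end{align*}
For $x\in F\cap\mathcal K$, since $p\le2$, we have $\norm{v}\le\norm{v}_q\le(64k)^{-1/p}\norm{v}_1\le1/2$. Consequently,
\begin{align*}
\norm{z}\ge1/2,\qquad\norm{z}_\infty\le4\kappa k^{1/p}\le900\sqrt g\,k^{-1/q}.
\end{align*}
We use this in two situations.

(a) The norm is $\norm{\cdot}_q$ and $g=1$. Then $2^{-q}\le\norm{z}_q^q\le\norm{z}_2^2\,(900k^{-1/q})^{q-2}$.

(b) The norm is $\norm{\cdot}_{q,k}$ and $g\le k^{2/q}/2000^2$. Then $\norm{z}_\infty<1/2$. So some $S$ with $|S|\le k$ has $k^{1/p}/2\le\norm{z_S}_1\le\sqrt k\norm{z}_2$.

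In both situations there is $c_q>0$, depending only on $q$, such that
\begin{align}
\norm{x_T}_2\ge c_qk^{1/2-1/q}\qquad\text{for all }x\in F\cap\mathcal K. \label{visible}
\end{align}

\emph{Step 3: The matrix.} Let $\Pi$ be the orthogonal projection onto $F^\perp$. Put $\nu=2\rho k^{1/q-1/2}/c_q$, and for a number $L>0$ define
\begin{align*}
Ax=(\nu x_T,\ L\Pi x).
\end{align*}
By (\ref{visible}), the compact set $\{x\in\mathcal K:\nu\norm{x_T}_2\le\rho\}$ does not meet $F$. So $\norm{\Pi x}_2$ is bounded away from zero on it. For large $L$, we therefore have $\norm{Ax}_2\ge\rho$ on all of $\mathcal K$. This means that $\rho_{q,s}(A)\ge\rho$ in situation (a), and that $\tilde\rho_{q,s,k}(A)\ge\rho$ in situation (b).

\emph{Step 4: The risk.} Let $z$ be as in (\ref{prior}), with $\theta=\sigma\nu^{-1}\sqrt{n(\log M)/(8k)}$. By (\ref{hull}), $z=\theta\sqrt{3g}\sum_\omega\pi_\omega\omega$ for some probability vector $(\pi_\omega)$. Put
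\begin{align*}
x=\frac{\theta k}{128}\sum_\omega\pi_\omega x^\omega\in F.
\end{align*}
Then $x_T=z$. Since $z$ is $k$-sparse, $\sigma_k(x)_1\le\theta k/128$. Moreover, $\norm{Ax}_2^2=\nu^2\theta^2an\le\frac18\sigma^2n\log M$.

By Lemma~\ref{lem:fano}, every estimator has $\norm{\hat x-x}_r\ge\theta k^{1/r}/8$ with probability at least $4/7$. On the other hand, $8k^{1/r-1}\sigma_k(x)_1\le\theta k^{1/r}/16$. Hence
\begin{align}
\mathcal R_r(A,k)\ge\frac{\theta k^{1/r}}{16}\gtrsim\frac{\sigma k^{1/r-1/q}}{\rho}\sqrt{\min\{k,g\log N\}\log N}. \label{final}
\end{align}
Situation (a) now gives (\ref{mm2}). If $k\ge2000^q$, situation (b) with $g=\lfloor k^{2/q}/2000^2\rfloor$ gives (\ref{mm3}). If $k<2000^q$, then (\ref{mm3}) follows from (\ref{final}) in situation (a), because $\tilde\rho_{q,s,k}(A)\ge\rho_{q,s}(A)$ and $k^{2/q}\asymp1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{crt} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, pp.~1207--1223, 2006.

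\bibitem{d} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~1289--1306, 2006.

\bibitem{fr} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{tn1} G.~Tang and A.~Nehorai, ``Performance analysis of sparse recovery based on constrained minimal singular values,'' \emph{IEEE Trans. Signal Process.}, vol.~59, pp.~5734--5745, 2011.

\bibitem{tn3} G.~Tang and A.~Nehorai, ``Computable performance bounds on sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~132--141, 2015.

\bibitem{zy} Z.~Zhou and J.~Yu, ``Sparse recovery based on $q$-ratio constrained minimal singular values,'' arXiv:1801.06358, 2018.

\bibitem{zy2} Z.~Zhou and J.~Yu, ``On $q$-ratio CMSV for sparse recovery,'' arXiv:1805.12022, 2018.

\bibitem{zy3} Z.~Zhou and J.~Yu, ``Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery,'' arXiv:2010.03402, 2020.

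\bibitem{dlr} S.~Dirksen, G.~Lecu\'e, and H.~Rauhut, ``On the gap between RIP-properties and sparse recovery conditions,'' arXiv:1504.05073, 2015.

\bibitem{jn1} A.~Juditsky and A.~Nemirovski, ``Accuracy guarantees for $\ell_1$-recovery,'' arXiv:1008.3651, 2010.

\bibitem{rwy} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~6976--6994, 2011.

\bibitem{jn2} A.~Juditsky and A.~Nemirovski, ``On polyhedral estimation of signals via indirect observations,'' arXiv:1803.06446, 2018.

\bibitem{jn3} A.~Juditsky and A.~Nemirovski, ``Recovering linear images of sparse signals from indirect observations,'' arXiv:2609.06182, 2026.

\bibitem{yz} F.~Ye and C.-H. Zhang, ``Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~3519--3540, 2010.

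\bibitem{cltz} Z.~Chen, J.~Li, K.~Tian, and Y.~Zhu, ``Separating oblivious and adaptive models of variable selection,'' arXiv:2602.16568, 2026.

\bibitem{don} D.~L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann. Statist.}, vol.~22, pp.~238--270, 1994.

\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981, exp.~5.

\bibitem{carl} B.~Carl, ``Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces,'' \emph{Ann. Inst. Fourier}, vol.~35, no.~3, pp.~79--118, 1985.

\bibitem{bellec} P.~C. Bellec, ``The noise barrier and the large signal bias of the Lasso and other convex estimators,'' arXiv:1804.01230, 2018.

\bibitem{dw} J.~C. Duchi and M.~J. Wainwright, ``Distance-based and continuum Fano inequalities with applications to statistical estimation,'' arXiv:1311.2669, 2013.

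\bibitem{lprt} A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann, ``Smallest singular value of random matrices and geometry of random polytopes,'' \emph{Adv. Math.}, vol.~195, pp.~491--523, 2005.

\bibitem{berger} B.~Berger, ``The fourth moment method,'' \emph{SIAM J. Comput.}, vol.~26, pp.~1188--1207, 1997.

\end{thebibliography}

\end{document}
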